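\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline s}
\newcommand{\os}{\overline s}
\newcommand{\Res}{\mathcal R}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{On the steering speed of the Hegselmann--Krause model\\ with leadership and time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a leader can move a group of $N$ agents, initially at rest in consensus, in the Hegselmann--Krause model with confidence radius $r$ and constant delay $\tau$. If the leader's pull on an agent has maximum $F$, the optimal asymptotic speed lies between $F/(1+\kappa\tau)$ and the undelayed value $F$, where $\kappa=1-1/N$. This speed is not monotone in the delay. In dimension at least two it is less than $F$ for $0<F\tau<r$, and equal to $F$ for $F\tau\geq\pi r$. For scalar opinions, under a strict concavity assumption on the interaction force, the transition occurs exponentially later. For every $\eps>0$ and all sufficiently small $F$, the speed is exactly $F/(1+\kappa\tau)$ if $\tau\leq e^{(I-\eps)/\sqrt F}$, and exactly $F$ if $\tau\geq e^{(I+\eps)/\sqrt F}$. The constant $I$ is an explicit integral determined by the cut-off function and by $N$.
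\end{abstract}

\section{Introduction}
In the opinion formation model of Hegselmann and Krause \cite{HK}, an agent listens only to opinions that are close to its own. Wongkaew, Caponigro and Borz\`i \cite{WCB} showed that a leader who is heard by everybody can bring such a group to any consensus. Paolucci and Pignotti \cite{PP} extended this result to small time delays. Cicolani, Ouahab and Pignotti \cite[Theorem 4.12 and Remark 4.13]{COP} then removed the restriction on the delay; see also \cite{CCP} for several leaders and mean-field limits.

Thus every target can be reached, and it is natural to ask how fast. In a moving group, each agent hears opinions that the others have already left behind, and is pulled backwards. Accordingly, in \cite[Section 6]{PP} steering is expected to take longer when the delay is larger. A slowdown of this kind has recently been quantified by Jeong, Lee and Shim \cite{JLS} for slowly evolving agents with linear coupling. Bounded confidence, however, offers a way out: a group that has travelled farther than the confidence radius during one delay no longer hears its past, and feels no drag. The question of this paper is whether a weak leader can bring a group from rest into this state. As far as we know, it has not been considered before.

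We use the model of \cite{PP} with a constant delay $\tau>0$. The opinions $x_1,\dots,x_N\in\RR^d$ of $N\geq2$ agents and the opinion $x_0$ of the leader satisfy
\begin{equation}\label{model}
\begin{aligned}
\dot x_0(t)&=u(t),\\
\dot x_i(t)&=\frac1N\sum_{j\neq i}a(|x_j(t-\tau)-x_i(t)|)\,(x_j(t-\tau)-x_i(t))+\gamma\,\Phi(x_0(t-\tau)-x_i(t)),
\end{aligned}
\end{equation}
where $j$ ranges over the agents, $\gamma>0$ and $\Phi(y)=\phi(|y|)y$. The cut-off $a$ is Lipschitz and non-increasing. It equals $1$ on $[0,\delta]$, is positive on $[0,r)$ and vanishes on $[r,\infty)$, where $0<\delta<r$. The function $\phi$ is positive, non-increasing and $C^1$, with $\phi(0)=1$. We assume that $s\phi(s)$ attains its maximum at some $\ell>0$ and has positive derivative on $[0,\ell)$, as is the case for the choice $\phi(s)=(1+s^2)^{-3/2}$ of \cite{PP}. The largest pull of the leader is
$$F:=\gamma\,\ell\,\phi(\ell).$$
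The limit $F\to0$ will mean $\gamma\to0$, with $a$, $\phi$ and $N$ fixed.

The group starts at rest in consensus: $x_i=0$ on $[-\tau,0]$ for $i=0,\dots,N$. By uniqueness, the $N$ agents then share one opinion $x(t)$ for all time. After extension by zero to negative times, $x$ is a $C^1$ solution of
\begin{equation}\label{red}
\dot x(t)=f(z(t))+w(t),\qquad z(t):=x(t-\tau)-x(t),\qquad |w(t)|\leq F,
\end{equation}
where
$$f(z):=\kappa\,a(|z|)z,\qquad \kappa:=1-\frac1N,\qquad w(t):=\gamma\,\Phi(x_0(t-\tau)-x(t)).$$
We write $f_*:=\max|f|$.

\begin{Definition}
As in \cite{PP}, a control $u$ is \textbf{admissible} if it is measurable and bounded. The \textbf{steering speed} is
$$V(\tau):=\sup_{u\ \text{admissible}}\ \limsup_{t\to+\infty}\frac{|x(t)|}{t}.$$
\end{Definition}

Without delay the steering speed is $F$. We shall see that $F/(1+\kappa\tau)\leq V(\tau)\leq F$, that the first bound is attained if $F\tau\leq\delta$, and that $V(\tau)<F$ if $0<F\tau<r$. In dimension $d\geq2$ the leader can swing the group in a circle, and this gives $V(\tau)=F$ whenever $F\tau\geq\pi r$.

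Our main result concerns $d=1$, where rotation is impossible. We assume the following.
\begin{itemize}
\item[\bf(H)] The function $f(s)=\kappa s\,a(s)$ attains its maximum at a point $s_*\in(\delta,r)$, is of class $C^2$ on $[\delta,s_*]$, and satisfies $f''<0$ on $(\delta,s_*]$.
\end{itemize}
Under (H), $f$ is concave on $[0,s_*]$, and it is odd, strictly increasing and $1$-Lipschitz on $[-s_*,s_*]$. Set
\begin{equation}\label{I}
I:=\frac12\int_\delta^{s_*}\sqrt{|f''(s)|}\,ds .
\end{equation}
Theorems \ref{slow} and \ref{fast} state that, for every $\eps>0$ and all sufficiently small $F$,
\begin{equation}\label{main}
V(\tau)=\begin{cases}\dfrac{F}{1+\kappa\tau}&\text{if }\tau\leq\exp\dfrac{I-\eps}{\sqrt F},\\[3mm] F&\text{if }\tau\geq\exp\dfrac{I+\eps}{\sqrt F}.\end{cases}
\end{equation}
So on the line the factor $1/(1+\kappa\tau)$, which is the one found in \cite{JLS} for linear coupling, cannot be improved by any control over an exponentially long range of delays. Beyond that range, the delay costs no speed at all.

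The reason is that $U(n,t)=x(n\tau+t)$ solves a semi-discrete version of the Hamilton--Jacobi equation $\partial_tU=f(-\partial_nU)+w$. The closest earlier work on this side is by Khanin, Khmelev and Sobolevskii \cite{KKS}. For the convex equation $\partial_tS+|\nabla S|^2/2+P(x,t)=0$, with $P$ and $\nabla P$ bounded, they proved that minimizers on a time interval of length $T$ have terminal velocity $O(\log T)$, and that this order is attained. Their idea that each fixed gain in velocity costs a fixed factor in scale underlies \eqref{main}. The constants in their two bounds do not match. Here we obtain matching constants, for a discrete equation whose Hamiltonian is neither convex nor concave, and the proofs are different. We borrow doubling of variables and sup-convolutions from the theory of viscosity solutions \cite{CIL}, polygonal solutions of conservation laws from \cite{D}, nested perturbations of affine maps from convex integration \cite{MS}, and quasi-static deformations from \cite{CT}. Rotating states caused by delayed attraction are known in other models; see e.g. \cite{WCK}.

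Section \ref{s2} contains the general bounds and the case $d\geq2$. The two halves of \eqref{main} are proved in Sections \ref{s3} and \ref{s4}. Section \ref{s5} collects examples and remarks.

\section{Steering speed in arbitrary dimension}\label{s2}
In this section we prove the results that do not need (H). Call a function $w$ \emph{feasible} if it is Lipschitz, vanishes for $t\leq\tau$, and satisfies $\sup|w|<F$. Every feasible $w$ is produced by an admissible control. Indeed, $\gamma\Phi$ is a diffeomorphism from the open ball of radius $\ell$ onto the open ball of radius $F$. So we may solve \eqref{red} and set
\begin{equation}\label{leader}
x_0(t-\tau)=x(t)+\Phi^{-1}(w(t)/\gamma),
\end{equation}
which is Lipschitz because $|\dot x|\leq f_*+F$. We write $v_0:=F/(1+\kappa\tau)$.

\begin{Lemma}\label{bounds}
We have $v_0\leq V(\tau)\leq F$.
\end{Lemma}
\begin{proof}
Fix a unit vector $e$ and let $X(t):=\max_{t'\leq t}e\cdot x(t')$. Whenever $e\cdot x(t)=X(t)$ we have $e\cdot z(t)\leq0$, hence $e\cdot\dot x(t)\leq F$. Thus $X$ is $F$-Lipschitz. Since $e$ is arbitrary, $|x(t)|\leq Ft$.

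For the lower bound, let $F'<F$ and take a feasible $w$ that is parallel to $e$ and equals $F'e$ for large $t$. The motion is then scalar. Let $0<v<F'/(1+\kappa\tau)$. If $x(t)-vt$ attained its minimum over $[0,t]$ at a large time $t$, we would have $\dot x(t)\leq v$ and $z(t)\geq-v\tau$. The second inequality gives $\dot x(t)\geq F'-\kappa v\tau>v$, a contradiction. So $x(t)-vt$ is bounded below.
\end{proof}

The next lemma shows that the lower bound is sharp as long as the group stays close to its past.

\begin{Lemma}\label{drag}
Suppose that on $(-\infty,T]$ either $|z|\leq\delta$, or else $d=1$, {\rm(H)} holds, $F\leq\kappa\delta$ and $|z|\leq s_*$. Then
$$|x(t)-x(t_0)|\leq(f_*+2F)\tau+v_0(t-t_0),\qquad t_0\leq t\leq T.$$
\end{Lemma}
\begin{proof}
Let $e$ be a unit vector and let $v$ be slightly larger than $v_0$, so that $v<F$ and, in the second case, $v\tau<\delta$. The function $e\cdot(x(t)-x(t_0))-v(t-t_0)$ is less than $(f_*+2F)\tau$ on $[t_0-\tau,t_0]$. At a first later time when it reaches this value, we have $e\cdot\dot x\geq v$ and $e\cdot z\leq-v\tau$. In both cases the latter implies $e\cdot f(z)\leq-\kappa v\tau$. Then $e\cdot\dot x\leq F-\kappa v\tau<v$, which is impossible. Let $v\to v_0$.
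\end{proof}

\begin{Lemma}\label{linear}
If $F\tau\leq\delta$, then $|z(t)|\leq\delta$ for all $t$.
\end{Lemma}
\begin{proof}
By uniqueness, it suffices to prove $|z|\leq F\tau$ for the linear equation $\dot x=\kappa z+w$ with the same $w$. For $G>F$, the function $g(h):=Gh(1+\kappa(\tau-h))$ satisfies
$$g'(h)=G+\kappa\big(g(\tau-h)-g(h)\big),\qquad g(\tau)=G\tau.$$
Given $\eps>0$, we claim that $|x(t)-x(t-h)|<g(h)+\eps$ for all $t$ and all $h\in[0,\tau]$. Otherwise, let $t$ be the first time at which equality holds for some $h\in(0,\tau]$, and let $e$ be the direction of $x(t)-x(t-h)$. Decreasing $t$ with $t-h$ fixed shows that $e\cdot\dot x(t)\geq g'(h)$. On the other hand,
$$e\cdot\dot x(t)=\kappa\,e\cdot\big(x(t-\tau)-x(t-h)\big)-\kappa(g(h)+\eps)+e\cdot w(t)\leq\kappa\big(g(\tau-h)-g(h)\big)+F<g'(h).$$
This proves the claim. Take $h=\tau$ and let $\eps\to0$, $G\to F$.
\end{proof}

\begin{Theorem}\label{anyd}
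\begin{itemize}
\item[\rm(i)] If $F\tau\leq\delta$, then $V(\tau)=F/(1+\kappa\tau)$.
\item[\rm(ii)] If $0<F\tau<r$, then $V(\tau)<F$.
\item[\rm(iii)] If $d\geq2$ and $F\tau\geq\pi r$, then $V(\tau)=F$.
\end{itemize}
\end{Theorem}
\begin{proof}
Part (i) follows from the three lemmas.

(ii) Suppose that $V(\tau)=F$. By rotation invariance there are solutions $x^k$ and times $t_k$ such that the running maxima $X^k$ in a fixed direction $e$ satisfy $X^k(t_k+\tau)-X^k(t_k)\to F\tau$. As $X^k$ is $F$-Lipschitz, $X^k(t_k+t)-X^k(t_k)\to Ft$ on $[0,\tau]$. In particular, for large $k$, any given subinterval of $[0,\tau]$ contains a point $t$ with $e\cdot x^k(t_k+t)=X^k(t_k+t)$. A subsequence of $x^k(t_k+\cdot)-x^k(t_k)$ therefore converges uniformly on $[-\tau,\tau]$ to a function $x$ with
$$e\cdot x\leq0\ \text{ on }[-\tau,0],\qquad e\cdot x(t)=Ft\ \text{ on }[0,\tau].$$
It solves \eqref{red} almost everywhere on $[0,\tau]$, with a weak limit $w$. Since $e\cdot z<0$ on $(0,\tau]$, the identity $F=\kappa a(|z|)\,e\cdot z+e\cdot w$ forces $a(|z|)=0$ and $w=Fe$. Thus $\dot x=Fe$ and $|z(\tau)|=F\tau$, and so $F\tau\geq r$.

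(iii) We work in a plane, identified with $\mathbb C$. For $s\geq0$ and $\beta\in(0,\pi)$ consider the circular motion
$$x(t)=\rho\,e^{\mathrm i\omega t},\qquad \rho=\frac{s}{2\sin\beta},\qquad\omega=\frac{2\beta}{\tau}.$$
Here $|z|=s$ and $\dot x=-(\beta\cot\beta+\mathrm i\beta)z/\tau$. So this motion requires the force
$$|w|=\frac s\tau\,\big|\beta\cot\beta+\kappa\tau a(s)+\mathrm i\beta\big|.$$
Let $\beta(s)\in[\pi/2,\pi)$ be the continuous solution of $\beta\cot\beta=-\kappa\tau a(s)$; it equals $\pi/2$ for $s\geq r$. Then $|w|=s\beta(s)/\tau<\pi r/\tau\leq F$ for all $s\in[0,3r/2]$.

Approximate this family by a smooth path $\xi\mapsto(s,\beta)$ on which the required force stays below $F$, with $s=0$ for $\xi\leq0$ and $(s,\beta)=(3r/2,\pi/2)$ for $\xi\geq1$. Set
$$x(t+\tau)=\rho(\eps t)\exp\Big(\mathrm i\int_0^t\omega(\eps t')\,dt'\Big).$$
Uniformly in $t$, we have $\dot x=\mathrm i\omega x+O(\eps)$ and $x(t-\tau)=e^{-\mathrm i\omega\tau}x(t)+O(\eps)$. Hence $w=\dot x-f(z)$ is feasible for small $\eps$.

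Eventually the group runs along a circle of radius $\rho=3r/4$ at speed $\pi\rho/\tau<F$. After a further time $\tau$, let it leave along a tangent at the same speed. While the delayed position is still on the circle, at an angle $\theta\in[0,\pi]$ before the exit point,
$$|z|^2=\rho^2\big[(\pi-\theta+\sin\theta)^2+(1-\cos\theta)^2\big].$$
The bracket has derivative $-2(1-\cos\theta)(\pi-\theta)\leq0$ and equals $4$ at $\theta=\pi$. Thus $|z|\geq2\rho>r$, and $w=\dot x$. Once the delayed position is on the tangent too, we can increase the speed smoothly to any value below $F$, and $|z|>r$ persists.
\end{proof}

\section{Slow steering on the line}\label{s3}
In this section $d=1$ and (H) holds. We show that $|z|$ cannot come close to $s_*$ unless the delay is exponentially large.

Fix $\delta<\us<\os<s_*$, and suppose that, for some admissible control, $|z|$ reaches $\os$ for the first time at $T$. All times in this section are at most $T$. The constants $c,C>0$, the terms $o(1)$ as $F\to0$, and the smallness required of $F$ do not depend on $\tau$ or on the control. We shall use the symmetry $(x,w)\mapsto(-x,-w)$ of \eqref{red}.

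By (H), $f(s)-sf'(s)\geq c_0>0$ on $[\us,\os]$. Put $\eta_0:=\min\{c_0,s_*-\os\}$. For $\sigma\in[\us,\os]$ we have
\begin{equation}\label{tangent}
f(y)\leq f(\sigma)+f'(\sigma)(y-\sigma),\qquad-\sigma-\eta_0\leq y\leq s_*.
\end{equation}
For $y\geq0$ this is concavity. At $y=-\sigma$ the difference of the two sides is at least $2c_0$, and it is $1$-Lipschitz in $y$, so \eqref{tangent} also holds at $y=-\sigma-\eta_0$. Convexity of $f$ on $[-s_*,0]$ gives the remaining values.

Let $F_1:=F+F^2$. For integers $m\geq0$ and real $h\geq0$ define
$$W(m,h):=\max_{t\leq T}|x(t)-x(t-m\tau-h)|.$$
We measure the excess of $W$ over linear functions by
\begin{align*}
D(s)&:=\sup_{h\geq0}\big\{W(0,h)-(f(s)-F_1)h\big\},&&\us\leq s\leq s_*,\\
E(s,\sigma)&:=\sup_{0\leq m\leq f'(\sigma)h}\big\{W(m,h)-(f(s)-F_1)h+sm\big\},&&\us\leq s<\sigma\leq\os.
\end{align*}
The function $D$ is non-increasing, and $E$ is non-increasing in $\sigma$. We shall prove that $E$ grows exponentially as $s$ decreases, while it is bounded by $C\tau$.

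\begin{Lemma}\label{basic}
For small $F$ the following hold.
\begin{itemize}
\item[\rm(i)] The supremum defining $E$ is attained, and $0\leq D(s)\leq E(s,\sigma)\leq C\tau$.
\item[\rm(ii)] $D(s)=0$ for $s\geq\os+\eta_0/4$.
\item[\rm(iii)] For each fixed $s\in[\us,\os)$ we have $D(s)\geq c\log(1/F)$.
\end{itemize}
\end{Lemma}
\begin{proof}
If $m\leq f'(\sigma)h$, then $m\leq\kappa h$, and Lemma \ref{drag} gives $W(m,h)\leq C\tau+2Fh$. Moreover, $(f(s)-F_1)h-sm\geq(c_0-F_1)h$. This proves (i). Part (ii) follows from $|\dot x|\leq f(\os)+F$.

For (iii), we may assume that $z(T)=\os$. Since
$$\dot z(t)=\dot x(t-\tau)-\dot x(t)\leq f(\os)-f(z(t))+2F\leq\os-z(t)+2F,$$
Gronwall's inequality gives $\os-z(T-\xi)\leq2Fe^\xi$ for $\xi\geq0$. Hence $\dot x\geq f(\os)-2\sqrt F-F$ on an interval of length $\frac12\log(1/F)$.
\end{proof}

The following estimate of Hopf--Lax type bounds $W$ along a characteristic direction.

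\begin{Lemma}\label{hopf}
Let $\sigma\in[\us,\os]$ and $\nu:=f'(\sigma)$. For small $F$ and all $m\geq0$,
$$W(m,m/\nu)\leq\big(f(\sigma)-\sigma\nu+F\big)\frac m\nu+D(\sigma+\eta_0)+C\sqrt m .$$
\end{Lemma}
\begin{proof}
Set $p:=f(\sigma+\eta_0)-F_1>0$ and $b:=f(\sigma)-\sigma\nu+F$, and let
$$\bar x(t):=\max_{\xi\geq0}\{x(t-\xi)-p\xi\}.$$
Then $x\leq\bar x\leq x+D(\sigma+\eta_0)$. The function $\bar x$ is $(f_*+F)$-Lipschitz, and $\bar x(t)+pt$ is non-decreasing.

Let $\bar x$ be differentiable at $t$, let $\xi$ be a maximizer, and put $t'=t-\xi$. The function $x(\cdot-\xi)-p\xi$ touches $\bar x$ from below at $t$. Therefore
$$\dot x(t')=\dot{\bar x}(t)\geq-p,\qquad z(t')\leq\bar x(t-\tau)-\bar x(t).$$
The first relation gives $f(z(t'))\geq-p-F\geq-f(\sigma+\eta_0)$, so \eqref{tangent} applies to $y=z(t')$. We obtain
$$\dot{\bar x}(t)\leq b+\nu\big(\bar x(t-\tau)-\bar x(t)\big)\quad\text{a.e.},\qquad\text{hence}\qquad
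\bar x(t)\leq\frac b\nu+\int_0^\infty\nu e^{-\nu\xi}\,\bar x(t-\tau-\xi)\,d\xi .$$
Iterating $m$ times yields $\bar x(t)\leq mb/\nu+\mathbb E\,\bar x(t-m\tau-S_m)$, where $S_m$ is a sum of $m$ independent exponential variables of mean $1/\nu$. Since $\mathbb E|S_m-m/\nu|\leq\sqrt m/\nu$ and $\nu\geq f'(\os)>0$, the asserted bound holds for $x(t)-x(t-m\tau-m/\nu)$. The same argument applies to $-x$.
\end{proof}

The key step is the next growth estimate. We write
$$G(s,\sigma):=2F+f(\sigma)-f(s)-(\sigma-s)f'(\sigma),$$
and note that $G\geq2F$ by concavity.

\begin{Lemma}\label{growth}
For every $\eps\in(0,1/4)$ there is $K>0$ such that the following holds for small $F$. If
\begin{equation}\label{hyp}
D(\sigma+\eta_0)\leq\eps E(s,\sigma),\qquad G(s,\sigma)E(s,\sigma)\geq K,
\end{equation}
then, for $\us\leq s'\leq s$ and $s'<\sigma'\leq\sigma$,
\begin{equation}\label{gr}
E(s',\sigma')\geq E(s,\sigma)\left(1+(1-2\eps)\,\frac{(s-s')(f'(s)-f'(\sigma))}{G(s,\sigma)}\right).
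\end{equation}
\end{Lemma}
\begin{proof}
Write $E=E(s,\sigma)$, $G=G(s,\sigma)$ and $\nu=f'(\sigma)$. Let $(m,h)$ attain $E$. Up to a change of sign, $W(m,h)=x(t)-x(t')$ for some $t\leq T$ and $t'=t-m\tau-h$.

We claim that $m+1>\nu h$. Otherwise, keeping $t$ fixed, we may vary $h$ in both directions, and we may replace $m$ by $m+1$. Maximality gives, respectively,
$$\dot x(t')=f(s)-F_1,\qquad z(t')\geq s.$$
But the second relation implies $\dot x(t')\geq f(s)-F$, which contradicts the first.

Thus $0\leq h-m/\nu<1/\nu$, and Lemma \ref{hopf} yields
$$E\leq(G+F^2)h+D(\sigma+\eta_0)+C\sqrt h+C.$$
It follows that
\begin{equation}\label{hlarge}
h\geq(1-2\eps)E/G.
\end{equation}
Indeed, this is clear if $h>E/G$. If $h\leq E/G$, then \eqref{hyp} gives $F^2h\leq FE/2$, $\sqrt h\leq E/\sqrt K$ and $1\leq GE/K$. Since $G$ is bounded, $F^2h+C\sqrt h+C\leq\eps E$ for large $K$ and small $F$, and \eqref{hlarge} follows.

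Finally, $(m,h)$ is a competitor for $E(s',\sigma')$, because $f'(\sigma')\geq\nu$. By concavity,
$$E(s',\sigma')\geq E+(f(s)-f(s'))h-(s-s')m\geq E+(s-s')(f'(s)-\nu)h.$$
Together with \eqref{hlarge}, this proves \eqref{gr}.
\end{proof}

\begin{Theorem}\label{slow}
Let $d=1$ and assume {\rm(H)}. For every $\eps_0>0$ there is $F_0>0$ such that, if $F\leq F_0$ and $\tau\leq\exp((I-\eps_0)/\sqrt F)$, then $|z|<s_*$ at all times for every admissible control, and
$$V(\tau)=\frac F{1+\kappa\tau}.$$
\end{Theorem}
\begin{proof}
Assume, as above, that $|z|$ reaches $\os$. Fix $0<\eps<\min\{1/4,\os-\us\}$, and let $0<c_1\leq|f''|\leq c_2$ on $[\us,\os]$.

\emph{Step 1: narrowing the gap $\theta=\sigma-s$.} If $\theta\geq\sqrt F$, then
$$\frac{c_1}2\theta^2\leq G(s,\sigma)\leq\Big(\frac{c_2}2+2\Big)\theta^2,\qquad f'(s)-f'(\sigma)\geq c_1\theta.$$
So there is a constant $A\geq1$ such that, under \eqref{hyp}, the move $(s,\theta)\mapsto(s-A\theta,\theta/2)$ multiplies $E$ by at least $4$. Such a move does not decrease $\theta^2E$.

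Start from $\sigma=\os$ and a fixed $\theta=\theta_0$ with $(2A+1)\theta_0\leq\min\{\eps,\eta_0/2\}$. Repeat the move until $\theta<2B\sqrt F$, where $B:=\max\{1,2/\sqrt{c_1}\}$. Throughout, $s\geq\os-\min\{\eps,\eta_0/2\}$, so that $D(\sigma+\eta_0)=0$. By Lemma \ref{basic} and induction, also $\theta^2E\geq c\log(1/F)$. Hence \eqref{hyp} holds at each move. We end with a pair $(s_0,\sigma)$ such that
\begin{equation}\label{start}
s_0\geq\os-\min\{\eps,\eta_0/2\},\qquad\sigma-s_0\geq B\sqrt F,\qquad F\,E(s_0,\sigma)\geq c\log(1/F).
\end{equation}

\emph{Step 2: growth at the optimal rate.} Let $\theta(s):=2\sqrt{F/|f''(s)|}\leq B\sqrt F$. As long as $s_j\geq\us$, define
$$\sigma_j:=s_j+\theta(s_j),\qquad E_j:=E(s_j,\sigma_j),\qquad s_{j+1}:=s_j-\eps\,\theta(s_j).$$
By \eqref{start}, $FE_0\geq c\log(1/F)$. By uniform continuity of $f''$, we have $\sigma_{j+1}\leq\sigma_j$ and
$$G(s_j,\sigma_j)=(4+o(1))F,\qquad(s_j-s_{j+1})(f'(s_j)-f'(\sigma_j))=\eps(4+o(1))F,$$
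uniformly in $j$. So, whenever \eqref{hyp} holds at step $j$,
\begin{equation}\label{rate}
E_{j+1}\geq qE_j,\qquad q:=1+\eps(1-3\eps)>1.
\end{equation}
We check \eqref{hyp} by induction on $j$. Its second condition follows from $E_j\geq E_0$. For the first, fix $j_0$ with $q^{-j_0}\leq\eps$. If $j<j_0$, then $D(\sigma_j+\eta_0)=0$ by Lemma \ref{basic}(ii). If $j\geq j_0$, then $s_{j-j_0}\leq\sigma_j+\eta_0$, so
$$D(\sigma_j+\eta_0)\leq D(s_{j-j_0})\leq E_{j-j_0}\leq\eps E_j.$$

The number of steps is $(1+o(1))\int_{\us}^{s_0}ds/(\eps\theta(s))$. Since $E_0\geq1$ and $E_j\leq C\tau$, inequality \eqref{rate} gives
$$\log(C\tau)\geq\frac{\log q}{\eps}\cdot\frac{1+o(1)}{2\sqrt F}\int_{\us}^{\os-\eps}\sqrt{|f''(s)|}\,ds .$$
Choose $\us$ close to $\delta$, $\os$ close to $s_*$, and $\eps$ small. Then for small $F$ this contradicts the assumption on $\tau$. Hence $|z|<\os$ at all times, and Lemmas \ref{bounds} and \ref{drag} give $V(\tau)=v_0$.
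\end{proof}

\section{Full speed on the line}\label{s4}
In this section we again assume $d=1$ and (H), and we construct a motion showing that the constant $I$ cannot be increased. The leader builds up a wave that becomes steeper at each return, until the group briefly moves at a speed above $f_*$. One delay later the leader pulls in the opposite direction, and the group loses contact with its past.

Fix $0<\eps<(s_*-\delta)/3$ and an integer $k\geq2$, and put $\lambda:=(k+1)/(k+2)\geq3/4$. Constants may now depend on $\eps$ and $k$. We treat the number $n$ of elapsed delays as a real variable, and write
$$\Res U:=\partial_tU-f(-\partial_nU),\qquad L_s(n,t):=f(s)t-sn,\qquad Q(R):=[-R,R]^2.$$
Note that $\Res L_s=0$. The first lemma brings $-\partial_nU$ from $0$ to a level slightly above $\delta$.

\begin{Lemma}\label{bumps}
For small $F$ there is $s_0\in[\delta+\eps,\delta+2\eps]$ such that, for each $R\geq F^{-3}$, some $U\in C_c^\infty(\RR^2)$ has the following properties.
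\begin{itemize}
\item[\rm(a)] $U=L_{s_0}+\lambda Ft$ on $Q(R)$, and $U\geq0$ for $n\leq0\leq t$.
\item[\rm(b)] $|\Res U|\leq\lambda F+F^2$ and $|\nabla^2U|\leq CF^3$.
\item[\rm(c)] $U$ is supported in $Q(R')$, where $\log(R'/R)\leq C_0\eps/\sqrt F$ and $C_0$ depends only on $f$.
\end{itemize}
\end{Lemma}
\begin{proof}
Choose a smooth function $\psi(\alpha,\beta)$ supported in $Q(1)$, with $|\psi_\alpha|,|\psi_\beta|\leq1$, with $\psi\geq0$ for $\alpha\geq0$, and with $\psi=\alpha$ on $Q(\rho)$ for some $\rho>0$. A product of an odd function of $\alpha$ and a cut-off in $\beta$ will do.

Let $\Lambda:=\max_{[\delta,s_*]}|f''|$ and $\eta:=\sqrt{F/(4\Lambda)}$. Define levels $y_0=0$, $y_{l+1}=y_l+\eta_l$, where
$$\eta_0=\delta,\qquad\eta_1=F^2,\qquad\eta_l=\min\{y_l-\delta,\eta\}\quad(l\geq2).$$
Let $s_0=y_p$ be the first level that is at least $\delta+\eps$. Let $q_l\in(0,1]$ be the slope of the chord of $f$ over $[y_l,y_{l+1}]$. Then
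\begin{equation}\label{chord}
|f(y)-f(y_l)-q_l(y-y_l)|\leq F/4\qquad\text{for }|y-y_l|\leq\eta_l.
\end{equation}
Indeed, the left side is zero for $l=0$, at most $F^2$ for $l=1$, and at most $\Lambda\eta_l^2$ for $l\geq2$.

We take $U=U_0+\dots+U_p$, where
$$U_l:=\eta_lR_l\,\psi\Big(\frac{q_lt-n}{R_l},\frac{Ft}{4\eta_lR_l}\Big)\quad(l<p),\qquad U_p:=\lambda FR_p\,\psi\Big(\frac t{R_p},\frac{Fn}{R_p}\Big),$$
and $R_p=R/\rho$. For $l<p$, the function $U_l$ is supported in $\Pi_l(R_l)$, where
$$\Pi_l(S):=\{|q_lt-n|\leq S,\ F|t|\leq4\eta_lS\},$$
and it equals $L_{y_{l+1}}-L_{y_l}$ on $\Pi_l(\rho R_l)$. We choose $R_{p-1}\leq\dots\leq R_0$ successively, all at least $R_p$, so that $\Pi_l(\rho R_l)$ contains the support of $U_{l+1}$ and the square $Q(R)$. Then (a) holds.

At each point, $U$ coincides to first order with $L_{y_l}+U_l$ for some $l$. By \eqref{chord}, $|\Res(L_{y_l}+U_l)|\leq F/2$ for $l<p$, while $|\Res(L_{s_0}+U_p)|\leq\lambda F+F^2$. Also $|\nabla^2U_l|\leq C/R_l$, because $\eta_l\geq F^2$. This gives (b).

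It remains to estimate the $R_l$. If $\eta_l=\eta_{l+1}=\eta$ and $l+1<p$, then $|q_l-q_{l+1}|\leq\Lambda\eta$. Hence $\Pi_{l+1}(S)\subset\Pi_l(2S)$, and $R_l=2R_{l+1}/\rho$ suffices. There are at most $2\eps/\eta$ such indices. There are $O(\log(1/F))$ other indices, and each costs a fixed power of $1/F$, since $Q(FS/2)\subset\Pi_l(S)\subset Q(CS/F)$. This proves (c).
\end{proof}

The second lemma climbs from $s_0$ to $s_*$ at the optimal cost.

\begin{Lemma}\label{fronts}
Let $F$ be small, $s_0\in[\delta+\eps,\delta+2\eps]$ and $H:=F^{-3}$. There are a number $R\geq H$ with
$$\log R\leq\Big(\frac{k+2}{k-1}I+\eps\Big)\frac1{\sqrt F},$$
a negative integer $n_*$, and a $C^{1,1}$ function $U$ on $\{n\leq n_*\}$ with the following properties.
\begin{itemize}
\item[\rm(a)] $U=L_{s_0}+\lambda Ft$ outside $Q(R/2)$, and also for $t\geq0$.
\item[\rm(b)] $|\Res U|\leq\lambda F$, $|\nabla^2U|\leq CF^3$ and $\partial_tU>0$.
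\item[\rm(c)] $U=L_{s_*}+\lambda Ft\leq0$ on a rectangle $[n_*-1,n_*]\times[t_1,t_1+H]\subset Q(R)$ with $t_1+H<0$.
\end{itemize}
\end{Lemma}
\begin{proof}
\emph{Step 1: the levels.} Let $J$ be the least integer for which
$$\omega:=\frac1J\int_{s_0}^{s_*}\sqrt{|f''|}\leq\frac{4\sqrt F}{k+2}.$$
Define $s_{-1}<s_0<\dots<s_J=s_*$ by $\int_{s_{j-1}}^{s_j}\sqrt{|f''|}=\omega$. On any $k+1$ consecutive intervals, $f$ exceeds its chord by at most
\begin{equation}\label{gap}
(1+o(1))\frac{(k+1)^2\omega^2}8\leq(1+o(1))\,2\lambda^2F\leq2\lambda F.
\end{equation}
Let $\nu_j$ be the slope of the chord over $[s_{j-1},s_j]$. For $1\leq j\leq J$ put $i(j):=\max\{-1,j-k\}$, and let $\mu_j$ be the slope of the chord over $[s_{i(j)},s_j]$. Since $j-i(j)\geq2$, strict concavity gives
\begin{equation}\label{order}
1\geq\nu_0>\nu_1>\dots>\nu_J>0,\qquad\nu_{i(j)+1}>\mu_j>\nu_j,
\end{equation}
and each strict inequality here holds with a margin of at least $c\sqrt F$.

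Define $h_1>\dots>h_J:=F^{-5}$ by
\begin{equation}\label{hj}
h_j(\mu_j-\nu_j)=h_{j+1}(\mu_j-\nu_{j+1}).
\end{equation}
By uniform continuity of $f''$,
$$\frac{h_j}{h_{j+1}}=1+\frac{\nu_j-\nu_{j+1}}{\mu_j-\nu_j}=1+\frac{2+o(1)}{j-i(j)-1}.$$
For all but $k$ indices we have $j-i(j)=k$. Moreover, $J\leq(1+o(1))(k+2)I/(2\sqrt F)$. Hence $R:=4h_1$ satisfies the stated bound.

\emph{Step 2: a polygonal solution.} In the half-plane $\{n<0\}$ let
$$P_j=(n_j,-h_j),\qquad n_j:=-\nu_jh_j.$$
Slopes will always mean $dn/dt$. By \eqref{hj}, the segment $P_jP_{j+1}$ has slope $\mu_j$. We draw the following \emph{fronts}, all directed towards increasing $n$:
\begin{itemize}
\item the main front, namely the polygon $P_1P_2\dots P_J$ continued with slope $\mu_J$;
\item for $1\leq j\leq J$, the segment from $P_j$ to the origin, which has slope $\nu_j$;
\item the half-line from $P_1$ with slope $\nu_0$ and, for $k\leq j\leq J$, the half-line from $P_j$ with slope $\nu_{j-k}$.
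\end{itemize}
By \eqref{order}, the fronts do not cross. Define a piecewise constant function $Z$ as follows. For $n<n_1$ let $Z=s_0$. For $n_j<n<n_{j+1}$, with $n_{J+1}:=0$, let $Z$ take between successive fronts, in order of increasing $t$, the values
\begin{equation}\label{list}
s_0;\quad s_{-1},s_0,\dots,s_{i(j)};\quad s_j,s_{j-1},\dots,s_0.
\end{equation}
The main front separates $s_{i(j)}$ from $s_j$. The slope of every front equals the slope of the chord of $f$ between the two adjacent values. So the form $f(Z)\,dt-Z\,dn$ is closed, and has a continuous piecewise affine primitive $U^\sharp$.

We normalize $U^\sharp$ to equal $L_{s_0}$ outside the triangle bounded by the two outermost fronts and the line $n=0$. This triangle lies in $[-h_1,0]^2$ and in $\{t\leq n/\nu_1\}$. The function $L_{s_j}-L_{s_{j-1}}$ vanishes on the segment from $P_j$ to the origin. Consequently $U^\sharp=L_{s_j}$ on the region with value $s_j$ to the right of the main front, that is, on its side of larger $t$.

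\emph{Step 3: smoothing.} Let $n_*:=\lfloor n_J/2\rfloor$ and consider $n\leq n_*$. Call \emph{plateaus} the $t$-intervals in \eqref{list}. We have
$$n_{j+1}-n_j\geq h_J(\nu_j-\nu_{j+1})\geq cF^{-9/2}\quad(j<J),\qquad|n_*|\geq cF^{-9/2}.$$
We claim that every plateau not adjacent to the main front has length at least $cF^{-4}$. A bounded plateau on the left was adjacent to the main front for a whole interval $[n_j,n_{j+1}]$. During that interval it widened at a rate at least $c\sqrt F$, by \eqref{order}, and it has not shrunk since. A bounded plateau on the right has length $|n|(1/\nu_{i+1}-1/\nu_i)\geq c\sqrt F|n_*|$ for some $i$. This proves the claim.

Hence a $t$-interval of length $2H$ meets at most three fronts, and the values of $Z$ on it have indices that differ by at most $k+1$. Let $\chi$ be an even non-negative mollifier of scale $H$, supported in $[-H,H]$. With convolution in $t$ only, set
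$$U:=U^\sharp*\chi+\lambda Ft.$$
Then (a) holds, and
$$-\partial_nU=Z*\chi,\qquad\partial_tU=f(Z)*\chi+\lambda F>0.$$
By concavity and \eqref{gap}, $-2\lambda F\leq f(Z)*\chi-f(Z*\chi)\leq0$. Thus $|\Res U|\leq\lambda F$. The jumps of $Z$ are at most $C\sqrt F$, and the fronts have speeds $dt/dn\leq1/\nu_J\leq C/\sqrt F$. So $|\nabla^2U|\leq C/H$, and (b) is proved.

Finally, for $n\in[n_*-1,n_*]$, the plateau with value $s_*$ has length
$$(n-n_J)(1/\nu_J-1/\mu_J)\geq cF^{-4},$$
and its ends move by at most $C/\sqrt F$. So $U=L_{s_*}+\lambda Ft$ on a rectangle as in (c). There $t\leq n/\nu_J<0$, and $\nu_J\leq f_*/s_*$ by concavity. Therefore $U\leq n(f_*/\nu_J-s_*)\leq0$ on the rectangle.
\end{proof}

\begin{Theorem}\label{fast}
Let $d=1$ and assume {\rm(H)}. For every $\eps_0>0$ there is $F_0>0$ such that, if $F\leq F_0$ and $\tau\geq\exp((I+\eps_0)/\sqrt F)$, then $V(\tau)=F$. More precisely, for every $F'<F$ close enough to $F$, some admissible control makes the group move eventually at the constant speed $F'$.
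\end{Theorem}
\begin{proof}
Take $s_0$ from Lemma \ref{bumps} and $R$ from Lemma \ref{fronts}. On $\{n\leq n_*\}$, let $U$ be the function of Lemma \ref{fronts} inside $Q(R)$, and the function of Lemma \ref{bumps} outside. The two agree near the boundary of $Q(R)$. The function $U$ vanishes outside $Q(R')$, where
$$\log R'\leq\Big(\frac{k+2}{k-1}I+(C_0+1)\eps\Big)\frac1{\sqrt F}.$$
We choose $k$ large and $\eps$ small, so that $\tau\geq R'/F^2$ for small $F$.

\emph{Step 1: preparation.} Define $x$ on $(-\infty,0]$ by
$$x\big((n-n_*)\tau+t-t_1\big):=U(n,t),\qquad n\in\mathbb Z,\quad n\leq n_*,\quad|t|\leq\tau/2,$$
keeping only non-positive arguments. This is a $C^{1,1}$ function that vanishes for all sufficiently negative times. We have
$$z=U(n-1,t)-U(n,t)=-\partial_nU(n,t)+O(F^3).$$
So $w:=\dot x-f(z)$ is Lipschitz, and $|w|\leq\lambda F+2F^2<F$. By Lemma \ref{fronts}(c), $z(0)=s_*$ and $w(0)=\lambda F$.

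Let $\lambda F<F'<F$. Continue $w$ as a non-increasing Lipschitz function on $[0,\infty)$ that equals $-F'$ for $t\geq1$, and continue $x$ by \eqref{red}. After a translation in time, $w$ is feasible. It remains to show that $z\geq r$, and hence $\dot x=-F'$, for all $t\geq t_2:=1+r/F$.

\emph{Step 2: separation.} For $0\leq t\leq\tau/2$ we have $x(t-\tau)=U(n_*-1,t_1+t)$. On $[0,H]$ this function has derivative $f_*+\lambda F$, so
$$\dot z=f_*+\lambda F-f(z)-w\geq\lambda F-w.$$
The right side is non-negative, and it is at least $F$ for $t\geq1$. Since $t_2<H$, we get $z\geq r$ on $[t_2,H]$.

\emph{Step 3: no return.} By uniqueness, it suffices to check that the continuation $x(t)=x(t_2)-F'(t-t_2)$ has $z\geq r$ for $t\geq H$.

The function $U(n_*-1,\cdot)$ is increasing on $[t_1,0]$, non-positive at $t_1+H$, and non-negative on $[0,\infty)$. So $x(t-\tau)\geq x(H-\tau)$ for $H\leq t\leq\tau/2$, and there $z(t)\geq z(H)\geq r$.

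Next, $|x|\leq CR'$ on $(-\infty,t_2]$. For $\tau/2\leq t\leq\tau+t_2$ we thus have
$$z(t)\geq F'(\tau/2-t_2)-CR'\geq r,$$
because $F\tau\geq R'/F$. Finally, $z(t)=F'\tau>r$ for $t\geq\tau+t_2$. Letting $F'\to F$ and using Lemma \ref{bounds}, we obtain $V(\tau)=F$.
\end{proof}

\section{Examples and remarks}\label{s5}
In this section we compute the constants in two cases and comment on the scope of the results. For $\phi(s)=(1+s^2)^{-3/2}$ we have $\ell=1/\sqrt2$ and $F=2\gamma/(3\sqrt3)$. The cut-off that is affine on $[\delta,r]$ satisfies (H) exactly when $r>2\delta$, and then
$$s_*=\frac r2,\qquad I=\frac{r-2\delta}4\sqrt{\frac{2\kappa}{r-\delta}}.$$
The simulations in \cite{PP} use the borderline case $r=2\delta$, to which Theorem \ref{anyd} applies but Theorems \ref{slow} and \ref{fast} do not. Keeping their values $\delta=1$, $r=2$ and taking instead $a(s)=s(2-s)$ on $[1,2]$, we find that (H) holds with $s_*=4/3$ and $I=(4-\sqrt2)\sqrt\kappa/9$.

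\begin{Remark}[Time to a distant target]
In each case where we have determined $V(\tau)$, the proofs give $|x(t)|\leq V(\tau)t+C$, with $C$ independent of the control. By rotation invariance, the least time in which the group can reach a point $\bar x$ is therefore $(1+o(1))|\bar x|/V(\tau)$ as $|\bar x|\to\infty$.
\end{Remark}

\begin{Remark}[The leader need not be fast]
In Step 1 of the proof of Theorem \ref{fast}, the bound on $\nabla^2U$ gives $|\dot w|\leq CF^3$ for $t\leq0$. Then \eqref{leader} yields $|u|\leq f_*+o(1)$ during the preparation. On $[0,1]$ we may choose $w$ so that $\Phi^{-1}(w/\gamma)$ is affine. Hence the theorem remains true under the fixed constraint $|u|\leq f_*+2\ell+1$.
\end{Remark}

\begin{Remark}[Other initial data]
Under the assumptions of Theorem \ref{anyd}(iii) or Theorem \ref{fast}, speeds arbitrarily close to $F$ can be reached from any continuous initial data. If the leader stands still, all opinions converge to the leader's opinion, for every delay \cite[Theorem 4.9 and Remark 4.13]{COP}. After waiting long enough, we apply the control constructed above. By continuous dependence, the agents come as close as we wish to the final uniform motion on a time interval of length $\tau$. In that motion $|z|>r$, so the agents do not interact. Each offset $y_i=x_0(t-\tau)-x_i(t)$ then solves $\dot y_i=v-\gamma\Phi(y_i)$, where $v$ is the final velocity. The equilibrium $\Phi^{-1}(v/\gamma)$ is asymptotically stable, since $\nabla\Phi$ is positive definite in the open ball of radius $\ell$. So the motion persists.
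\end{Remark}

The results giving $V(\tau)<F$ are proved only for a group that starts at rest in consensus. Some restriction of this kind is needed, because a group that is already out of contact with its past can keep its speed. We have not determined $V(\tau)$ between the two ranges in \eqref{main}, nor for $\delta<F\tau<\pi r$ when $d\geq2$.

\end{document}
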